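# The Universal Trade-off between Regret and Constraint Violation for Online Convex Optimization with Adversarial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider online convex optimization with adversarial constraints (COCO) over an arbitrary convex decision set and arbitrary classes of bounded convex functions. For three families of problems, Sinha and Vaze showed that any regret $R\ge\tilde\Theta(\sqrt T)$ can be combined with cumulative constraint violation (CCV) $\tilde O(T/R)$, and they asked for matching lower bounds. We show that a trade-off of this form holds for every problem, and that in this generality it is tight.

The only parameter is the violation $v(n)$ attainable in $n$ rounds of Online Constraint Satisfaction, a problem without costs in which sublevel sets of the cost functions are admitted as constraints. We give a black-box reduction with $O(R)$ regret and $O(Tv(R)/R)$ CCV whenever $R$ exceeds $\sqrt{Tv(R)}$ by a logarithmic factor. For every growth rate $v$, this CCV is worst-case optimal up to a universal constant, and the range of $R$ is optimal up to the logarithm. For bounded $v$, an $\Omega(T/R)$ lower bound holds even when costs and constraints come from one convex class. Finally, if $v\le V$ and the benchmark has a violation budget $B$, the optimal worst-case CCV is $\tilde\Theta(VT/R+(VBT)^{1/3}+B)$.

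## 1 Introduction

In COCO, a learner and an adversary interact for $T$ rounds. A *problem* consists of a convex decision set $\mathcal X$ in a real vector space, a non-empty set of benchmarks $\mathcal U\subseteq\mathcal X$, a class of costs $\mathcal F$, and a class of constraints $\mathcal G$. All four are known to the learner. Usually $\mathcal U=\mathcal X$. In a Constrained Expert problem, $\mathcal X$ is a simplex, $\mathcal U$ is its set of vertices, and the functions are linear.

On round $t$ the learner plays $x_t\in\mathcal X$ and then observes $f_t\in\mathcal F$ and $g_t\in\mathcal G$. Its performance is measured by
$$
\mathrm{Regret}_T(u)=\sum_{t=1}^T\big(f_t(x_t)-f_t(u)\big),\qquad \mathrm{CCV}_T=\sum_{t=1}^T g_t(x_t).
$$

**Assumption 1 (Convexity and Boundedness).** The classes $\mathcal F$ and $\mathcal G$ consist of convex functions from $\mathcal X$ to $[0,1]$, and both contain the zero function.

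**Assumption 2 (Feasibility).** Some benchmark $u\in\mathcal U$ is *feasible*, meaning that $g_t(u)=0$ for all $t$.

A policy *achieves* $(R,C)$ if, on every such input, $\mathrm{CCV}_T\le C$ and $\mathrm{Regret}_T(u)\le R$ for all feasible $u$. Policies are deterministic. Our lower bounds extend to the expected performance of randomized policies, since replacing an action by its mean does not increase a convex function.

Each problem has an associated **Online Constraint Satisfaction (OCS)** problem. Here the learner plays $x_t$ and then observes a single constraint $h_t$ from
$$
\mathcal H=\mathcal G\cup\{(f-c)^+: f\in\mathcal F,\ c\ge0\}.
$$
We call $(f-c)^+$ a *threshold* of $f$. The learner is promised that some $u\in\mathcal U$ has $h_t(u)=0$ for all $t$. Its only aim is to keep the violation $\sum_t h_t(x_t)$ small.

A *rate function* is a function $v$ on the positive integers such that $1\le v(n)\le n$, $v(n)$ is non-decreasing, and $v(n)/n$ is non-increasing. A problem *has rate $v$* if, for every $n$, some OCS policy has violation at most $v(n)$ over $n$ rounds.

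**Goal:** We want to determine which pairs $(R,C)$ are achievable on every problem of rate $v$. This measures how much safety a learner may have to give up when it must also optimize a cost.

### Background and Our Contribution

Sinha and Vaze [2025] obtained regret $\tilde O(\sqrt{\kappa T}+R)$ with CCV $\tilde O(\kappa T/R)$ in three settings. The parameter $\kappa$ is $\ln N$ for $N$ experts, the dimension $d$ for Lipschitz functions, and $D^2M$ for $M$-smooth functions on a set of diameter $D$. They were motivated by the observation that violation can stay bounded when there are no costs. Their proofs use small-loss regret bounds specific to each setting, and they leave lower bounds open.

We show that the ability to satisfy constraints is sufficient by itself. In the worst case over problems of rate $v$, the optimal CCV at regret $R$ obeys
$$
\frac{\mathrm{CCV}_T}{T}=\Theta\left(\frac{v(R)}{R}\right), \tag{1}
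$$
with universal constants (Corollary 1). Thus a learner allowed regret $R$ has the per-round violation of an OCS learner with horizon $R$. For bounded $v$, this is the product law $\mathrm{Regret}\times\mathrm{CCV}=\Theta(T)$. Table 1 summarizes the results.

| Reference | Regret | CCV | Assumptions |
|---|---|---|---|
| Sinha and Vaze [2024] | $O(\sqrt T)$ | $\tilde O(\sqrt T)$ | Euclidean, Lipschitz |
| Sinha and Vaze [2025] | $\tilde O(\sqrt{\kappa T}+R)$ | $\tilde O(\kappa T/R)$ | Experts, fixed dimension, or smooth |
| **Theorem 2** | $O(R)$ | $O(Tv(R)/R)$ | Any problem of rate $v$ |
| **Theorem 3** | $R$ | $\Omega(Tv(R)/R)$ | Some problem of rate $v$ |
| **Theorem 4** | $R$ | $\Omega(T/R)$ | Some convex class $\mathcal F=\mathcal G$ with $v\le2$ |
| **Theorem 5** | $O(R)$ | $\tilde\Theta(VT/R+(VBT)^{1/3}+B)$ | Worst case with $v\le V$ and budget $B$ |

*Table 1: Our upper bounds require $\sqrt{Tv(R)}\log_2(2T/R)\le R\le T/8$. Tildes hide polylogarithmic factors in $T$.*

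Eqn. (1) is a worst-case statement, and particular problems can admit smaller CCV (see the remarks in Section 3). The reduction simulates exponentially many copies of the OCS policy, so it is not computationally efficient.

**Intuition for the results:** Let $\varepsilon\approx R/T$. Suppose there are $V/\varepsilon$ options, each of which saves $\varepsilon$ per round but may be unsafe. An OCS learner can ignore an option until a cost threshold proves that the benchmark uses it. This costs $\varepsilon$ per option, or $V$ in total. A COCO learner receives no such proof. To keep its regret below a small multiple of $\varepsilon T$, it must try many of the options, and each trial risks a constant violation. This suggests a CCV of $V/\varepsilon$.

The upper bound shows that nothing worse can happen. About $V/\varepsilon$ bits of advice on the benchmark's costs allow an OCS policy to match the benchmark within $\varepsilon$ per round. Hedge can learn the advice at a price of $O(1)$ violation per bit. Used directly, it would incur regret $\sqrt{VT/\varepsilon}$, which is too large. We therefore chain the advice across scales.

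### 1.1 Prior work

Neely and Yu [2017] treated adversarial constraints under Slater's condition. Without that condition, Guo et al. [2022] obtained $O(T^{3/4})$ CCV at $O(\sqrt T)$ regret. Sinha and Vaze [2024] improved this to $\tilde O(\sqrt T)$, introduced OCS, and related it to chasing nested convex bodies. Sarkar et al. [2025] considered benchmarks with a violation budget.

More recently, Balasundaram et al. [2026] went below $\sqrt T$ CCV at optimal regret in the plane. Sarkar and Chakrabartty [2026] used nested chasing within COCO policies, and Sakaue [2026] studied minimax small-loss bounds. These works rely on the geometry of the decision set.

The closest ideas come from unconstrained learning. Ben-David et al. [2009] turned a realizable learner into a family of experts by guessing its feedback. Hanneke et al. [2023] showed that a one-sided approximation of the benchmark suffices. Raman et al. [2023] introduced the game with loss thresholds and the idea of guessing those thresholds. For total violation $V$, their single-scale argument gives $\tilde O(V^{1/3}T^{2/3})$ regret. Fractional covers are due to Alon et al. [2021]. Ashkezari and Ben-David [2026] combined one-sided fractional covers with a minimax argument and chaining to obtain optimal multiclass regret. None of these works controls a second objective.

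Our aggregation rule draws on algorithmic chaining [Cesa-Bianchi et al., 2017], nested exponential weights [Martin et al., 2022], and second-order corrections [Cesa-Bianchi et al., 2007; Hazan and Kale, 2010]. Our phases play the role of the exponential Lyapunov function of Sinha and Vaze [2024].

## 2 Preliminaries: A Chained Hedge Policy for One-Sided Covers

Fix a tolerance $\gamma\ge0$ and write $\bar g_t=(g_t-\gamma)^+$. Also fix a budget $B\ge0$, and call $u\in\mathcal U$ *$B$-feasible* if $\sum_t g_t(u)\le B$. The reader may take $B=0$ until Section 6.

An *expert* $e$ is a COCO policy. We denote its action on round $t$ by $x_t^e$.

**Definition 1 (One-sided cover).** A distribution $\pi$ on a finite family of experts is a *$(\delta,\theta,H)$-cover* if, for every input and every $B$-feasible $u$, there is a distribution $\rho$ with $\mathrm{KL}(\rho\|\pi)\le H$ such that
$$
\mathbb E_{e\sim\rho}\sum_{t=1}^T\big(f_t(x_t^e)-f_t(u)\big)^+\le\delta T,\qquad
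\mathbb E_{e\sim\rho}\sum_{t=1}^T\bar g_t(x_t^e)\le B+\theta T .
$$

Let $\delta_j=2^{-j}$, and suppose we are given distributions $\pi_1,\dots,\pi_J$. Fix an arbitrary expert $e_0$. A *chain* is a tuple $\mathbf e=(e_1,\dots,e_J)$ in the support of the prior
$$
P(e_j\mid e_{<j})=\tfrac12\pi_j(e_j)+\tfrac12\mathbf 1\{e_j=e_{j-1}\}.
$$
Given learning rates $0=\eta_0<\eta_1\le\dots\le\eta_J$ and a function $L$ on chains, set $\Phi_J=L$ and
$$
\Phi_{j-1}(e_{<j})=-\frac1{\eta_j}\ln\sum_{e_j}P(e_j\mid e_{<j})\exp\big(-\eta_j\Phi_j(e_{\le j})\big).
$$
Write $\Phi(L)=\Phi_0$. Define a distribution $P_L$ on chains by
$$
P_L(e_j\mid e_{<j})=P(e_j\mid e_{<j})\exp\big(-\eta_j(\Phi_j-\Phi_{j-1})\big).
$$

**Algorithm 1: Chained Hedge**

*Input:* A multiplier $\lambda>0$, distributions $\pi_1,\dots,\pi_J$, and numbers $\ln2\le H_1\le\dots\le H_J$.

*Initialization:* Set $L_0=0$ and
$$
\eta_j=\min\left\{\frac1{16\max(1,\lambda)},\ \sqrt{\frac{H_j}{56\,\delta_jT}}\right\}.
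$$

For each $t=1,\dots,T$:

1. Play $x_t=\mathbb E_{\mathbf e\sim P_{L_{t-1}}}[x_t^{e_J}]$ and observe $f_t,g_t$.
2. For each chain, compute $\psi_t(\mathbf e)=\sum_{j=1}^J(\eta_j-\eta_{j-1})\big(f_t(x_t^{e_J})-f_t(x_t^{e_{j-1}})\big)^2$.
3. Form the surrogate cost $z_t(\mathbf e)=f_t(x_t^{e_J})+2\lambda\bar g_t(x_t^{e_J})+4\psi_t(\mathbf e)$, and set $L_t=L_{t-1}+z_t$.

**Theorem 1.** *Suppose that each $\pi_j$ is a $(\delta_j,\delta_j/\lambda,H_j-\ln2)$-cover. Then, for every $B$-feasible $u$, Algorithm 1 satisfies*
$$
\mathrm{Regret}_T(u)+\lambda\sum_{t=1}^T\bar g_t(x_t)\le 3\delta_JT+2\lambda B+15\sum_{j=1}^J\sqrt{H_j\delta_jT}+16\max(1,\lambda)\sum_{j=1}^JH_j. \tag{2}
$$

The proof is in Appendix A.1.

**Remarks:** 1. The same right-hand side applies to inputs shorter than $T$, because they can be padded with zero functions.

2. Chaining normally requires the approximations at different scales to be close to one another. Definition 1 does not guarantee this. The proof uses a dichotomy: an approximation is either close to the benchmark, or so much cheaper that the chain can stop there.

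## 3 Reducing COCO to Online Constraint Satisfaction

Throughout this section, $R$ and $T$ are positive integers, $V\ge1$, and
$$
\sqrt{VT}\,\log_2(2T/R)\le R\le T/8. \tag{3}
$$
In particular, $VT\le R^2$ and $V\le R$.

**Assumption 3 (Constraint Satisfaction).** There is an OCS policy $\mathcal A$ with violation at most $V$ on every feasible sequence of $R$ constraints.

On infeasible histories, $\mathcal A$ may return any action. When $B>0$, we also assume that $\mathcal G$ is closed under taking thresholds. Set
$$
\gamma=V/R,\qquad \tilde B=B\ln(2T).
$$

### 3.1 An Online Policy for the General Problem

**A lazy OCS policy:** Let $\bar{\mathcal A}$ keep a list of constraints and play the response of $\mathcal A$ to that list. It appends an incoming constraint only if the violation exceeds $\gamma$ and the list has fewer than $R-1$ entries.

On a feasible sequence, fewer than $R$ violations exceed $\gamma$. Otherwise the first $R$ of them would form a feasible sequence on which $\mathcal A$ has violation greater than $R\gamma=V$. Hence all such constraints are appended. For feasible sequences of any length, it follows that
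$$
\sum_t h_t(x_t)\,\mathbf 1\{h_t(x_t)>\gamma\}\le V. \tag{4}
$$

**Construction of the experts:** Fix $\delta$ and $\theta$ with
$$
2\gamma<\delta\le\tfrac12,\qquad \delta T\ge4V,\qquad \theta T\ge4V. \tag{5}
$$
Put $\sigma=\delta/2$ and $\tau=\theta/2$. An expert is specified by a *type* for each round and an integer *label* $k_t\ge0$ for each round that is not idle. It plays the action $x_t^e$ of its own copy of $\bar{\mathcal A}$. It then updates that copy according to the type of the round.

- *Idle round.* It feeds nothing to the copy.
- *Cost round.* If $k_t\ge1$, it feeds $(f_t-c)^+$ with $c=(f_t(x_t^e)-k_t\sigma)^+$. Otherwise it feeds nothing.
- *Constraint round.* It feeds $g_t$ if $B=0$, and $(g_t-(k_t+1)\tau)^+$ if $B>0$.

The prior $\pi_{\delta,\theta}$ treats the rounds independently. A round is a cost round with probability $p_f=2V/(\delta T)$, a constraint round with probability $p_g=2V/(\theta T)$, and idle otherwise. By (5), $p_f+p_g\le1$.

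On a cost round, each label $1\le k\le1/\sigma$ has probability $2^{-k-1}$. On a constraint round, each label $1\le k\le1/\tau$ has probability $(2T)^{-k}$. The remaining mass goes to the label $0$. This mass is at least $1/2$ in the first case and at least $1-1/T$ in the second.

**Lemma 1.** *Under (5), $\pi_{\delta,\theta}$ is a $(\delta,\theta,H(\delta,\theta)-\ln2)$-cover, where*
$$
H(\delta,\theta)=\frac{4V}{\delta}+\frac{4V\tilde B}{\theta^2T}.
$$

*Proof.* Fix an input and a $B$-feasible $u$. Draw the types from the prior. Then choose the labels in order of time by
$$
k_t=\begin{cases}\big\lfloor (f_t(x_t^e)-f_t(u))^+/\sigma\big\rfloor&\text{on cost rounds},\\[2pt] \lfloor g_t(u)/\tau\rfloor&\text{on constraint rounds.}\end{cases}
$$
Let $\rho$ be the law of the resulting expert $e$. Every constraint fed to its copy of $\bar{\mathcal A}$ vanishes at $u$, so (4) applies.

For every round, whatever its type, define
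$$
a_t=\sigma\big\lfloor (f_t(x_t^e)-f_t(u))^+/\sigma\big\rfloor,\qquad b_t=\big(g_t(x_t^e)-g_t(u)-\tau-\gamma\big)^+ .
$$
On a cost round with $a_t>0$, the copy incurs violation $a_t\ge\sigma>\gamma$. On a constraint round with $b_t>0$, it incurs at least $b_t+\gamma$. Thus (4) gives
$$
\sum_{\text{cost rounds}}a_t+\sum_{\text{constraint rounds}}b_t\le V. \tag{6}
$$
Both $a_t$ and $b_t$ depend only on the types before round $t$. Taking expectations in (6) therefore yields
$$
\mathbb E\sum_{t=1}^Ta_t\le V/p_f=\delta T/2,\qquad \mathbb E\sum_{t=1}^Tb_t\le V/p_g=\theta T/2.
$$
Moreover, $(f_t(x_t^e)-f_t(u))^+\le a_t+\sigma$ and $\bar g_t(x_t^e)\le b_t+g_t(u)+\tau$. This proves both approximation bounds in Definition 1.

The types have the same law under $\rho$ and under the prior. Hence the KL divergence is the expected negative log-probability of the chosen labels given the types. The expected number of cost rounds is $2V/\delta$, and by (6) their labels sum to at most $2V/\delta$. The labels of the constraint rounds have expected sum at most $p_gB/\tau=4VB/(\theta^2T)$. Since $(1-1/T)^T\ge1/4$,
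$$
\mathrm{KL}(\rho\|\pi_{\delta,\theta})\le\frac{4V}{\delta}\ln2+\ln4+\frac{4V\tilde B}{\theta^2T}\le H(\delta,\theta)-\ln2 .
$$
The last step uses $V/\delta\ge2$. $\square$

**The policy:** A bound on a weighted sum of regret and violation does not bound the violation well when the regret is very negative. Algorithm 2 handles this with phases. A phase with large violation must have earned negative regret. This credit pays for a more cautious next phase.

**Algorithm 2: COCO Policy from an OCS Policy**

*Parameter settings:* Let $J\ge1$ be the largest integer with $2^{-J}T\ge4R$. Put $W=\tilde B+(V\tilde BT)^{1/3}$. For $1\le i\le J$, put
$$
r_i=2^{-i}T,\qquad w_i=\frac{2VT}{r_i}+W,\qquad \lambda_i=\frac{r_i}{w_i}.
$$

For each phase $i=J,J-1,\dots,1$, until the horizon is reached:

1. Start a fresh copy of Algorithm 1 with horizon $T$, multiplier $\lambda_i$, and $i$ levels. At level $j$, use $\pi_j=\pi_{\delta_j,\delta_j/\lambda_i}$ and $H_j=H(\delta_j,\delta_j/\lambda_i)$.
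2. Let $Q_i$ be the sum of $\bar g_t(x_t)$ over the phase so far. If $i>1$, end the phase as soon as $Q_i\ge800w_i$.

**Theorem 2.** *Under Assumptions 1–3 and condition (3), Algorithm 2 with $B=0$ guarantees, for every feasible $u$,*
$$
\mathrm{Regret}_T(u)\le3200\,R,\qquad \mathrm{CCV}_T\le802\,\frac{VT}{R}.
$$

**Remarks:** 1. A hypothesis on OCS is necessary. Suppose a COCO policy achieves $(R,C)$. Feed it $(0,g)$ for each constraint $g\in\mathcal G$, $(f,0)$ for each violated threshold of $f$, and $(0,0)$ otherwise. The resulting OCS violation is at most $R+C$. Conversely, if the OCS violation is sublinear, Theorem 2 applies with $R=\lceil\varepsilon T\rceil$ for each small $\varepsilon$ and all large $T$. So a problem admits sublinear regret and CCV if and only if its OCS problem admits sublinear violation.

2. For $N$ experts, playing uniformly on the surviving experts has OCS violation at most $\ln N$. For $1$-Lipschitz functions on a convex body in the unit ball of $\mathbb R^d$, the violation is at most the movement needed to chase the nested feasible sets. That movement is $O(\sqrt{d\log d})$ for $d\ge2$ [Bubeck et al., 2020; see also Chen, 2026]. Theorem 2 thus recovers the first two trade-offs of Sinha and Vaze [2025], up to a logarithm in the smallest admissible regret, and replaces $d$ by $\sqrt{d\log d}$. Their smooth setting is not a special case, because thresholds of smooth costs need not be smooth.

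3. Problems with smaller covers do better than the worst case. For $N\ge2$ experts and $\gamma=0$, the uniform distribution is a $(\delta,\theta,\ln N)$-cover at every scale. The proof below, with $w_i=J\ln(2N)$ and $r_J=\Theta(\sqrt{T\ln N})$, then gives regret $O(\sqrt{T\ln N})$ and CCV $O(\ln N\ln^2T)$ for $T\ge4\ln(2N)$.

### 3.2 Proof of Theorem 2

We allow any $B\ge0$ and fix a $B$-feasible $u$. Consider phase $i$, and drop the subscript from $r_i,w_i,\lambda_i$. For $j\le i$,
$$
\delta_jT\ge r\ge4R>2VT/R=2\gamma T,\qquad \delta_jT\ge4V,\qquad \delta_jT/\lambda\ge w\ge2VT/r\ge4V.
$$
So (5) holds at every level, and Lemma 1 applies.

Let $Y=V\tilde BT/w^2$. From $w^3\ge V\tilde BT$ and $w^2\ge(VT/r)\tilde B$, we obtain $Y\le\min(r,w)$. Also $VT/r\le\min(r,w)$, and (3) gives $i\sqrt{VT}\le r$. Since
$$
H_j=4\cdot2^{j-i}\,\frac{VT}{r}+4\cdot4^{j-i}\,Y,
$$
summing the geometric series gives
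$$
\sum_{j\le i}H_j\le\frac{8VT}r+\frac{16}3Y\le14\min(r,w),\qquad
\sum_{j\le i}\sqrt{H_j\delta_jT}\le2i\sqrt{VT}+7\sqrt{rY}\le9r .
$$
Finally, $\lambda B\le r$ and $\max(1,\lambda)\min(r,w)=r$. Let $\mathrm{Reg}_i$ be the regret against $u$ during phase $i$. Substituting in (2), we get
$$
\mathrm{Reg}_i+\frac{r_i}{w_i}Q_i\le(3+2+135+224)\,r_i\le400\,r_i . \tag{7}
$$

**1. Bounding the CCV:** For $i>1$, the stopping rule gives $Q_i\le800w_i+1\le801w_i$. For $i=1$, we have $\mathrm{Reg}_1\ge-T=-2r_1$, so (7) gives $Q_1\le402w_1$. Furthermore, $\sum_i2VT/r_i\le4VT/r_J\le VT/R$. Since $g_t\le\bar g_t+\gamma$,
$$
\mathrm{CCV}_T\le\gamma T+801\sum_{i=1}^Jw_i\le802\,\frac{VT}R+801\,JW. \tag{8}
$$
When $B=0$ we have $W=0$, which gives the claimed bound.

**2. Bounding the Regret:** By (7), a phase $j$ that ends by the stopping rule has $\mathrm{Reg}_j\le-400r_j$. If the horizon is reached in phase $i$, then
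$$
\mathrm{Regret}_T(u)\le400\Big(r_i-\sum_{j=i+1}^Jr_j\Big)=400\,r_J\le3200R.\qquad\square
$$

## 4 Matching Lower Bounds

We now show that both the CCV in Theorem 2 and the square root in (3) are unavoidable.

**Theorem 3.** *Let $v$ be a rate function, let $R\le T/8$ with $R,T$ positive integers, and put $V=v(R)$. Each of the following holds for some problem of rate $v$ with affine functions on a polytope $\mathcal X=\mathcal U$.*

*(a) No policy achieves $\big(R,\ VT/(256R)\big)$.*

*(b) If $R\le\sqrt{VT}/7$, no policy achieves regret $R$, whatever its CCV.*

The definition of a rate function gives $v(n)\ge\min(Vn/R,V)$. It therefore suffices to bound the OCS violation by this minimum. As before, let $\gamma=V/R\le1$.

### 4.1 Proof of part (a)

**Construction:** Set $\varepsilon=8R/T$, $m=\lfloor V/\varepsilon\rfloor$, and $\ell=\lfloor T/m\rfloor$. Then
$$
1\le m\le T/8,\qquad m\ge\frac{VT}{16R},\qquad m\ell\ge T/2 .
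$$
Let $\mathcal X$ consist of the points $(x(0),\dots,x(m))$ with $0\le x(0)\le x(j)\le1$ for all $j$. The non-zero costs and constraints are
$$
F_j(x)=\varepsilon\big(1-x(j)\big)\quad(1\le j\le m),\qquad G_j(x)=x(j)-(1-\gamma)x(0)\quad(0\le j\le m).
$$
In particular, $G_0(x)=\gamma x(0)$.

**The OCS problem:** Always playing the all-ones vector gives violation at most $\gamma n$ over $n$ rounds.

A second policy, which we call the *minimal policy*, starts at $0$. When it violates a threshold of $F_j$, it raises $x(j)$ just enough to satisfy that threshold. Its action stays coordinate-wise below every feasible $u$. Since $G_j(u)=0$ forces $u(j)=0$, it never violates any $G_j$. Each other violation equals $\varepsilon$ times the resulting increase of a coordinate. The total is at most $m\varepsilon\le V$. Hence the problem has rate $v$.

**The adversary:** Given a COCO policy, the adversary runs blocks $j=1,\dots,m$. On each round of block $j$ it acts as follows.

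- If $x_t(j)-x_t(0)>1/4$, it reveals $(0,G_j)$ and ends the block. We call this an *alarm*.
- Otherwise it reveals $(F_j,G_0)$. The block ends after $\ell$ such *quiet* rounds.

Each block lasts at most $\ell$ rounds. Unused rounds receive zero functions.

Let $u(0)=0$. Let $u(j)=0$ if block $j$ ends in an alarm, and $u(j)=1$ otherwise. This benchmark is feasible.

**Analysis:** Suppose the CCV is $C\le VT/(256R)$. The number $a$ of alarms then satisfies $a\le4C\le m/4$. The sum of $x_t(0)$ over quiet rounds is at most $C/\gamma\le T/256$. Writing $j_t$ for the block containing round $t$,
$$
\mathrm{Regret}_T(u)=\varepsilon\Big(\ell(m-a)-\sum_{t\text{ quiet}}x_t(j_t)\Big)\ge\varepsilon\Big(\frac{3m\ell}4-\frac{m\ell}4-\frac T{256}\Big)>\frac{\varepsilon T}8=R.\qquad\square
$$

### 4.2 Proof of part (b)

Let $\mathcal X=[0,1]^R$ and $\mathcal G=\{0\}$. The non-zero costs are $x(j)$ and $\gamma(1-x(j))$ for $1\le j\le R$. The minimal policy never violates a threshold of $x(j)$. Its violation is at most $\min(\gamma n,\gamma R)$, so the problem has rate $v$.

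Use $R$ blocks of length $\ell=\lfloor T/R\rfloor$, followed by zero functions. On each round of block $j$, independently reveal the cost $x(j)$ with probability $\gamma/(1+\gamma)$, and the cost $\gamma(1-x(j))$ otherwise. The slope of this cost has mean $0$, variance $\gamma$, and absolute value at most $1$.

Let $S$ be the sum of the slopes in one block. Then $s:=\mathbb ES^2=\gamma\ell\ge VT/(2R^2)\ge1/2$, and $\mathbb ES^4\le s+3s^2\le5s^2$. Hölder's inequality gives
$$
\mathbb E|S|\ge\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\ge\sqrt{s/5}.
$$
Every policy has the same expected cost as the point $0$. The best benchmark saves $\frac12\mathbb E|S|$ per block in expectation. The expected regret is therefore at least $\frac R2\sqrt{s/5}\ge\sqrt{VT/40}>R$. $\square$

### 4.3 The optimal trade-off

**Corollary 1.** *There is a universal constant $K$ with the following property. Let $v$ be a rate function, and let the positive integers $R,T$ satisfy*
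$$
K\sqrt{Tv(R)}\,\log_2(2T/R)\le R\le T/8 .
$$
*Then the infimum of all $C$ such that $(R,C)$ is achievable on every problem of rate $v$ is $\Theta(Tv(R)/R)$.*

*Proof.* For the upper bound, apply Theorem 2 with $R'=\lfloor R/3200\rfloor$ and $V=v(R')\le v(R)$. For large enough $K$, we have $R'\ge R/6400$ and (3) holds. The lower bound is Theorem 3(a). $\square$

For example, let $v(n)=n^\alpha$ with $0\le\alpha<1$. For $1/(2-\alpha)<\beta<1$, the optimal worst-case CCV at regret $T^\beta$ is $\Theta(T^{1-(1-\alpha)\beta})$. No exponent $\beta<1/(2-\alpha)$ can be guaranteed. Appendix A.3 combines the examples of Theorem 3 into one problem that is hard for all $R$ and $T$.

## 5 A Constrained Expert Problem with a Single Convex Class

The classes in Section 4 are not closed under averaging. Averaging makes the OCS adversary stronger: a threshold of $(F_1+F_2)/2$ can force the learner to raise a coordinate without revealing which one is safe. One might therefore expect the trade-off to disappear for convex classes with bounded OCS violation. The following theorem shows that it does not.

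**Theorem 4.** *For all positive integers $R,T$ with $R\le T/8$, there is a Constrained Expert problem with the following properties.*

1. *The class $\mathcal F=\mathcal G$ is convex.*
2. *One OCS policy has violation less than $2$ at every horizon.*
3. *No COCO policy achieves $\big(R,\ T/(256R)\big)$.*

**Construction:** Let $\varepsilon=8R/T$ and $m=\lfloor1/\varepsilon\rfloor\ge T/(16R)$. The experts are the leaves of a complete binary tree of depth $m$, ordered from left to right. A *dyadic interval* is the set of leaves below a node. For each dyadic interval $I$, define
$$
h_I(i)=\begin{cases}\varepsilon&\text{if $i$ lies to the left of $I$},\\ 0&\text{if } i\in I,\\ 1&\text{if $i$ lies to the right of $I$}.\end{cases}
$$
One may think of the experts as doses, where a low dose is slightly ineffective and a high dose is harmful. Extend each $h_I$ linearly to the simplex. Let $\mathcal F=\mathcal G$ be the convex hull of these functions and zero.

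**The OCS problem:** Play the leftmost expert that satisfies all previous constraints. Each positive violation eliminates the current expert. Let $S$ be the set of all experts played, together with the leftmost expert that survives at the end.

Call a node *branching* if both its subtrees meet $S$. For $i\in S$, let $k(i)$ be the number of branching nodes at which the path to $i$ turns left. Induction on the depth gives
$$
\sum_{i\in S}\varepsilon^{k(i)}\le(1+\varepsilon)^m\le e. \tag{9}
$$
The final survivor is the rightmost element of $S$, and it is the only element with $k(i)=0$.

Suppose the current expert $i$ violates $(h-c)^+$, and write $k=k(i)\ge1$. We claim that the violation is at most $\varepsilon^k$.

Choose one element of $S$ from the right subtree at each of the $k$ left turns. List these as $p_1>\dots>p_k>i$. Each survives the current round, so $h(p_s)\le c$. Put $M_0=0$ and $M_s=\varepsilon^{k-s}$ for $1\le s\le k$. Let $\mu$ be the distribution that gives $p_s$ mass $M_s-M_{s-1}$. Then $h(\mu)\le c$.

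Consider any dyadic interval $I$. If $I$ contains $i$ or lies to its left, then $h_I(i)\le h_I(\mu)$. Otherwise $I$ lies in a single right subtree hanging off the path to $i$, so it contains at most one $p_s$. If it contains none, then $h_I(\mu)\ge\varepsilon=h_I(i)$. If it contains $p_s$, then
$$
h_I(i)-h_I(\mu)=\varepsilon-\big(M_{s-1}+\varepsilon(1-M_s)\big)=\varepsilon M_s-M_{s-1}.
$$
This equals $\varepsilon^k$ for $s=1$ and vanishes for $s>1$.

Taking convex combinations gives $h(i)-c\le h(i)-h(\mu)\le\varepsilon^k$, which proves the claim. By (9), the total violation is at most $e-1<2$.

**The adversary:** Run $m$ blocks with $\ell=\lfloor T/m\rfloor$. Maintain a dyadic interval, initially the set of all leaves, with left half $I_0$ and right half $I_1$.

- If the learner puts mass greater than $1/4$ to the right of $I_0$, reveal $(0,h_{I_0})$, descend to $I_0$, and end the block with an alarm.
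- Otherwise reveal $(h_{I_1},0)$. After $\ell$ such quiet rounds, descend to $I_1$ and end the block.

Unused rounds receive zero functions. The final leaf $u$ is feasible.

The learner pays at least $3\varepsilon/4$ on each quiet round. On these rounds, $u$ pays $\varepsilon$ in blocks that end in an alarm and $0$ in the other blocks. If the CCV is at most $T/(256R)\le m/16$, there are $a\le m/4$ alarms. Hence
$$
\mathrm{Regret}_T(u)\ge\tfrac34\varepsilon\ell(m-a)-\tfrac14\varepsilon\ell a\ge\tfrac12\varepsilon m\ell\ge2R>R.\qquad\square
$$

## 6 Relaxing the Feasibility Assumption

We now replace Assumption 2 by the existence of a $B$-feasible benchmark, and measure regret against all such benchmarks. In the settings where Sinha and Vaze [2025] treat budgets, this adds $\tilde O(B)$ to the CCV. For general problems, a further term appears.

**Theorem 5.** *Let $0\le B\le T$, and consider problems in which $\mathcal G$ is closed under taking thresholds.*

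*(a) Under Assumptions 1 and 3 and condition (3), Algorithm 2 has regret at most $3200R$ against every $B$-feasible benchmark, and*
$$
\mathrm{CCV}_T=O\Big(\frac{VT}R+\big((VBT)^{1/3}+B\big)\ln^2T\Big).
$$

*(b) Let $1\le V\le R\le T/8$. There is a problem with OCS violation at most $V$ at every horizon on which every policy with regret at most $R$ has worst-case CCV*
$$
\Omega\Big(\frac{VT}R+(VBT)^{1/3}+B\Big).
$$

*Proof.* Part (a) follows from (8) and the regret bound in Section 3.2. For part (b), it suffices to force the largest of the three terms.

For $VT/R$, use the construction of Section 4.1 restricted to $x(0)=0$, and add all thresholds of the constraints. The minimal policy never violates these thresholds, and the lower bound is unchanged.

For $B$, take $\mathcal F=\{0\}$, let $\mathcal G$ consist of the constant functions, and reveal $g_t\equiv B/T$ on every round.

It remains to force $Z=(VBT)^{1/3}$. If $Z<V$, the first term is larger. If $Z>\sqrt{VT}$, then $B>Z$. So assume $V\le Z\le\sqrt{VT}$, and set
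$$
\varepsilon=Z/T,\qquad m=\lfloor VT/Z\rfloor,\qquad \ell=\lfloor Z/V\rfloor .
$$
Then $m\ell\le T$ and $\varepsilon\ell\le1$. Take $\mathcal X=\mathcal U=[0,1]^m$ and $\mathcal F=\{0\}$. Let $\mathcal G$ consist of all thresholds of $x(j)$ and $\varepsilon(1-x(j))$. The minimal policy has OCS violation at most $m\varepsilon\le V$.

In block $j$, if $x_t(j)>1/2$, the adversary reveals the constraint $x(j)$ and ends the block with an alarm. Otherwise it reveals $\varepsilon(1-x(j))$, and the block ends after $\ell$ such rounds. The adversary switches to zero functions after $m$ blocks or $\lfloor Z\rfloor$ alarms, whichever comes first.

Set $u(j)=0$ if block $j$ ends in an alarm, and $u(j)=1$ otherwise. The total violation of $u$ is at most $Z\varepsilon\ell\le Z^3/(VT)=B$.

If there are $\lfloor Z\rfloor$ alarms, the CCV is at least $Z/4$. Otherwise all $m$ blocks are played and each contributes at least $\varepsilon\ell/2$. The CCV is then at least $m\varepsilon\ell/2\ge Z/8$. $\square$

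For $V=B=1$, the last construction forces a total loss of $T^{1/3}/8$ against a benchmark whose total loss is at most $1$. So bounded OCS violation does not imply a small-loss regret bound. The tool used by Sinha and Vaze [2025] is therefore unavailable under Assumption 3 alone.

## 7 Conclusion

We determined the worst-case trade-off between regret and CCV in terms of the rate of the associated OCS problem. The result is tight up to universal constants, except in a window of logarithmic width at the smallest achievable regret. We leave three questions open:

- Can this window, and the logarithmic gap in Theorem 5, be closed?
- Does Theorem 4 extend to all growth rates?
- Which classes admit a computationally efficient reduction?

## A Appendix

### A.1 Proof of Theorem 1

Write $\Delta_j=\eta_j-\eta_{j-1}$. These numbers are non-negative because $H_j/\delta_j$ is increasing.

**Lower bounding the potential:** Fix a round $t$, and put
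$$
y=2\lambda\bar g_t(x_t^{e_J})+4\psi_t,\qquad c_j=f_t(x_t^{e_{j-1}}).
$$
Thus $z_t=f_t(x_t^{e_J})+y$. Since $0\le\psi_t\le\eta_J$, we have $0\le\eta_Jy\le1/8+1/64\le1/4$. Consequently $0\le\eta_Jz_t\le\ln2$, and
$$
\sum_j\Delta_j(z_t-c_j)^2\le2\psi_t+2\eta_Jy^2\le2\psi_t+y/2 .
$$
Lemma 2 below, followed by Jensen's inequality, gives
$$
\Phi(L_t)-\Phi(L_{t-1})\ge\mathbb E_{P_{L_{t-1}}}\big[f_t(x_t^{e_J})+\lambda\bar g_t(x_t^{e_J})\big]\ge f_t(x_t)+\lambda\bar g_t(x_t).
$$
As $\Phi(0)=0$, summing over $t$ yields
$$
\sum_{t=1}^T\big(f_t(x_t)+\lambda\bar g_t(x_t)\big)\le\Phi(L_T). \tag{10}
$$

**Choosing a comparator chain:** Let $\rho_j$ be the distribution that the cover $\pi_j$ provides for $u$. Let $\rho_0$ be the point mass at $e_0$. Define
$$
D_j=\mathbb E_{\rho_j}\sum_t\big(f_t(x_t^e)-f_t(u)\big),\qquad A_j=\mathbb E_{\rho_j}\sum_t\big|f_t(x_t^e)-f_t(u)\big| .
$$
For $j\ge1$, Definition 1 and the identity $|s|=2s^+-s$ give
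$$
D_j\le\delta_jT,\qquad A_j\le2\delta_jT-D_j. \tag{11}
$$
Let $k$ be the first index in $\{1,\dots,J-1\}$ with $D_k\le-4\delta_kT$. If there is none, let $k=J$. By (11) and the bound $A_0\le T$,
$$
A_{j-1}\le6\delta_{j-1}T=12\delta_jT\qquad(1\le j\le k). \tag{12}
$$

Define a distribution $\rho$ on chains by drawing $e_j\sim\rho_j$ independently for $j\le k$, and setting $e_j=e_k$ for $j>k$. For $j\le k$, the conditional divergence $\mathrm{KL}\big(\rho(\cdot\mid e_{<j})\,\|\,P(\cdot\mid e_{<j})\big)$ is at most $\mathrm{KL}(\rho_j\|\pi_j)+\ln2\le H_j$. For $j>k$, it is at most $\ln2\le H_j$.

The Gibbs variational inequality therefore gives $\Phi_{j-1}\le\mathbb E_\rho[\Phi_j\mid e_{<j}]+H_j/\eta_j$. Iterating over the levels,
$$
\Phi(L_T)\le\mathbb E_\rho L_T+\sum_{j=1}^J\frac{H_j}{\eta_j}. \tag{13}
$$

**Bounding the surrogate cost of the comparator:** Under $\rho$, the terms of $\psi_t$ with $j>k$ vanish. For the others, we use $(a-b)^2\le|a-c|+|b-c|$, which holds for $a,b\in[0,1]$, with $c=f_t(u)$. Together with (11) and (12), this gives
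$$
\mathbb E_\rho\sum_t\psi_t\le\sum_{j\le k}\Delta_j(A_k+A_{j-1})\le-\eta_kD_k+14\sum_{j=1}^J\eta_j\delta_jT .
$$
The constraint part of $\mathbb E_\rho L_T$ is at most $2\lambda B+2\delta_kT$. Therefore
$$
\mathbb E_\rho L_T-\sum_tf_t(u)\le\big[(1-4\eta_k)D_k+2\delta_kT\big]+2\lambda B+56\sum_{j=1}^J\eta_j\delta_jT. \tag{14}
$$
We have $3/4\le1-4\eta_k\le1$. If $k<J$, the bracket is negative by the choice of $k$. If $k=J$, it is at most $3\delta_JT$ by (11).

Finally, the choice of learning rates ensures that
$$
\frac{H_j}{\eta_j}+56\,\eta_j\delta_jT\le16\max(1,\lambda)H_j+2\sqrt{56H_j\delta_jT}.
$$
Since $2\sqrt{56}<15$, combining (10), (13), and (14) proves (2). $\square$

### A.2 Proof of an Auxiliary Lemma

**Lemma 2.** *Let $L$ and $z$ be functions on chains with $0\le\eta_Jz\le\ln2$. For each $j$, let $c_j$ be any function of $e_{<j}$. Then*
$$
\Phi(L+z)-\Phi(L)\ge\mathbb E_{P_L}\Big[z-\sum_{j=1}^J\Delta_j(z-c_j)^2\Big].
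$$

*Proof.* For $s\in[0,1]$, let $\Phi_j^s$, $P^s$, and $\mathbb E^s$ be the potentials, distribution, and expectation associated with $L+sz$. Put $m_j=\mathbb E^s[z\mid e_{\le j}]$, so that $m_J=z$. Differentiating the recursion for the potentials in $s$ gives
$$
\dot\Phi_j^s=m_j,\qquad \ddot\Phi_{j-1}^s=\mathbb E^s\big[\ddot\Phi_j^s-\eta_j(m_j-m_{j-1})^2\,\big|\,e_{<j}\big],\qquad \ddot\Phi_J^s=0 .
$$
The martingale differences $m_j-m_{j-1}$ are orthogonal, and $\eta_j=\sum_{i\le j}\Delta_i$. Hence
$$
-\ddot\Phi_0^s=\sum_j\eta_j\,\mathbb E^s(m_j-m_{j-1})^2=\sum_j\Delta_j\,\mathbb E^s(z-m_{j-1})^2\le\sum_j\Delta_j\,\mathbb E^s(z-c_j)^2 .
$$
The inequality holds because conditional expectation minimizes squared error. Similarly,
$$
\frac{d}{ds}\ln P^s(\mathbf e)=-\sum_j\eta_j(m_j-m_{j-1})=\sum_j\Delta_j(m_{j-1}-z)\le\eta_J\max z\le\ln2 .
$$
Thus $P^s\le2P^0$, and so $-\ddot\Phi_0^s\le2\sum_j\Delta_j\mathbb E^0(z-c_j)^2$ for all $s\in[0,1]$. Since $\dot\Phi_0^0=\mathbb E^0z$, Taylor's theorem completes the proof. $\square$

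### A.3 One Hard Problem for All Horizons

Fix $v$, and enumerate the problems of Theorem 3 over all $(R,T)$. Denote their decision sets by $\mathcal X_1,\mathcal X_2,\dots$. Let $\mathcal U$ be the disjoint union of these sets, and let $\mathcal X$ be the set of finitely supported distributions on $\mathcal U$. Extend each non-zero function of the $k$th problem by the value $1$ outside $\mathcal X_k$, and then linearly to $\mathcal X$. These extensions, together with zero, form the classes $\mathcal F$ and $\mathcal G$.

In OCS, the first constraint that is not identically zero identifies the component containing the feasible benchmark. All later non-zero constraints come from that component. The violation over $n$ rounds is therefore at most $1+v(n)$.

In COCO, suppose the input comes from component $k$. Any action can be replaced by a point of $\mathcal X_k$ without increasing its cost or violation: move all mass outside $\mathcal X_k$ to an arbitrary point of $\mathcal X_k$, and take the mean. Both parts of Theorem 3 therefore hold on this single problem for all $R$ and $T$.
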